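# Real-time Data Pooling for Reinforcement Learning: Competing with the Best Algorithm for an Unknown Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized intervention planning requires learning many small Markov decision processes (MDPs) at the same time, one for each patient class. We ask how well the classes can do by pooling their data in real time. Our benchmark is the best learning algorithm for the population, which is what unlimited historical data about that population would provide. We prove three results. (i) Without any bound on the differences between classes, a pooling algorithm that exchanges only aggregate frequencies attains the benchmark regret up to a factor and an additive term that are polynomial in the size of the MDP and independent of the number of iterations $T$. The number of classes it needs is polynomial in $T$ and in the metric entropy of the candidate populations. (ii) For one-stage problems with $A$ actions the factor is $6A$, which is optimal up to $O(\log A)$ among guarantees with polynomial overhead. (iii) Even infinitely many classes cannot remove the factor. With unlimited classes, the best factor valid for all problem sizes is $(1+o(1))\log T/\log\log T$, whereas it is one if the classes are served one after another.

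## 1. Introduction

A hospital that personalizes its follow-up care faces a separate learning problem for each patient class. In the readmission study of Chen, Shi and Pu (2022) there are 146 classes, most of which see only a few patients per week. Those authors address the shortage of data by shrinking each class's estimates toward historical averages. Their theory treats one class at a time, assumes a known bound $\Delta$ on its difference from the historical population, and compares two upper bounds on regret. They leave open the design of a rigorous algorithm in which the classes use one another's data in real time.

This paper gives such an algorithm and establishes limits on all of them. We compare actual regrets, and we measure them against the best algorithm that could be designed with full knowledge of the population.

### 1.1 Challenges

The first challenge is the strength of the benchmark. The population may consist of tight clusters, follow a regression model, or contain outliers, and the best algorithm exploits whichever structure is present. It may also use an action that is never optimal but is informative. Thompson sampling never uses such an action, even when given the true prior (Russo and Van Roy 2018).

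The second challenge is that the population cannot be learned before it is needed. After $t$ iterations no class has been observed more than $t$ times. However many classes there are, their data determine only the low-order moments of the population. Yet the best first action can depend on what happens in iteration $T$.

The third challenge comes from multi-stage decisions. There are exponentially many policies, and the benchmark may learn from states that are rarely reached.

### 1.2 Overview and Contributions

Let $R^*(G,T)$ be the smallest expected regret per class that can be achieved when the population $G$ is known.

**I. A Guarantee That Does Not Deteriorate with Time.** Theorem 1 gives a real-time pooling algorithm for $K$ classes with
$$
\text{regret per class}\ \le\ \mathrm{poly}(H,S,A)\,\big(R^*(G,T)+1\big)
$$
as soon as $K\ge T^4\log(2|\mathcal G|)$. Here $H$, $S$ and $A$ count the stages, states and actions, and $\mathcal G$ is any finite family containing a $1/T$-approximation of $G$. One family can cover all populations. The main idea is to replace the unobservable optimal value by the value that a second, short experiment on the same class would achieve. The pooled data do determine this quantity.

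**II. Optimality with Polynomially Many Classes.** For one-stage problems our factor is $6A$. Theorem 2 shows that every guarantee with polynomial overhead has a factor $\Omega(A/\log A)$.

**III. The Exact Price of Real Time.** With unlimited classes, the best factor that holds for all problem sizes is $(1+o(1))\log T/\log\log T$ (Theorem 3). This loss is caused entirely by the classes being served simultaneously.

**Implications.** For a system with many classes, historical data about the population can improve regret by a bounded factor and a bounded additive amount. They cannot improve its rate of growth in $T$. The factor can nevertheless be large, so a staggered rollout can have a value that no simultaneous rollout reproduces.

## 2. Literature Review

**Learning with Biased Historical Data.** Chen, Shi and Pu (2022), Cheung and Lyu (2024) and Wu et al. (2026) assume a known bound on the bias of the historical data. Cheung and Lyu show that, for a single bandit, an algorithm without such a bound cannot improve on UCB when the data are accurate while keeping its guarantee otherwise. We assume no such bound and rely instead on the presence of many classes.

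**Data Pooling for the Small-data Regime.** Comparison with the best rule for an unknown population goes back to Robbins (1951). Gupta and Kallus (2022) pool data across offline optimization problems. Adusumilli, Gu and Tao (2026) study empirical Bayes estimation after many adaptive experiments. These works do not control the regret incurred while the data are collected.

**Meta-learning.** Kveton et al. (2021), Simchowitz et al. (2021) and Bastani, Simchi-Levi and Zhu (2022) learn a prior from tasks that arrive in sequence. They compare with a given Bayesian algorithm, usually Thompson sampling, that knows the prior. Guha (2026) emphasizes that this comparison leaves out that algorithm's own loss. Rimon, Tamar and Adler (2022) approach the Bayes-optimal policy using fully known training tasks. The closest model to ours is that of Hong et al. (2022), who bound the regret of hierarchical Thompson sampling for concurrent tasks in Gaussian models. We know of no earlier multiplicative comparison with the Bayes-optimal algorithm for simultaneous tasks from an arbitrary unknown population.

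**Competitive Analysis.** Guha and Munagala (2014) and Sellke and Valiant (2026) show that Thompson sampling is 2-competitive for the number of mistakes, under a known prior with independent arms. Sellke and Valiant also argue by simulating a competing policy.

Our proofs use several established ideas. Sampling inversely to cost appears in the Harmonic algorithm (Raghavan and Snir 1994) and in inverse-gap weighting (Abe and Long 1999). Replaying one learner on another's data appears in Mandel et al. (2016), and planning with well-sampled transitions in Kearns and Singh (2002). Our estimator is that of Yatracos (1985). Our lower bounds use secret sharing (Shamir 1979) and an adversary in the spirit of online set cover (Alon et al. 2009).

## 3. Model Formulation

### 3.1 MDP Model

An MDP $\mathcal M$ has $H$ stages, $S$ states, $A\ge2$ actions and a fixed initial state $s_1$. At each *triple* $x=(h,s,a)$ it draws an *outcome*, consisting of a reward and a next state. Rewards lie in a known finite set $\mathcal R\subset[0,1]$. A *one-stage problem*, or bandit, has $H=S=1$.

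Let $\Pi$ be the set of deterministic Markov policies, and let $V(\mathcal M,\pi)$ be the expected total reward of one episode. Define
$$
V^*(\mathcal M)=\max_{\pi}V(\mathcal M,\pi),\qquad \delta(\mathcal M,\pi)=V^*(\mathcal M)-V(\mathcal M,\pi).
$$

### 3.2 Reinforcement Learning Framework

There are $K$ classes, whose MDPs $\mathcal M_1,\dots,\mathcal M_K$ are drawn independently from an unknown *population* $G$. Parameters may be correlated in any way within an MDP. In each iteration $t\le T$, a *real-time pooling algorithm* chooses a policy $\pi_{i,t}$ for every class $i$, using all data from earlier iterations. Each class then runs one episode. The regret per class is
$$
\mathrm{Regret}_K(G,T)=\frac1K\sum_{i=1}^K\sum_{t=1}^T\mathbb E\,\delta(\mathcal M_i,\pi_{i,t}).
$$

**Performance Analysis.** A *single-class algorithm* $\mathcal B$ uses only the past of its own class. Let $\mathrm{Reg}(\mathcal M,\mathcal B,T)$ be its expected regret on $\mathcal M$. Our benchmark is
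$$
R^*(G,T)=\min_{\mathcal B}\ \mathbb E_{\mathcal M\sim G}\,\mathrm{Reg}(\mathcal M,\mathcal B,T).
$$
The minimum is attained by a deterministic algorithm and is nondecreasing in $T$.

**Remark 1 (Strength of the Benchmark).** When $G$ is known, data that are independent of a class's MDP can be simulated. Hence $R^*(G,T)$ is a lower bound for every pooling algorithm, with any amount of such historical data. This includes the algorithm of Chen, Shi and Pu with its best choice of $\Delta$.

Let $\mathrm{dist}_T(G,G')$ be the largest total variation distance between the laws, under $G$ and under $G'$, of the data collected by a single-class algorithm in $T$ episodes.

### 3.3 Structural Analysis: What Pooled Data Cannot Reveal

Consider one follow-up decision. Without follow-up, a patient avoids readmission with probability $1/2$. With it, the probability is a class-specific $p\sim G$.

The point masses at $p=0$ and $p=1$ both have $R^*=0$, and every algorithm loses at least $1/4$ on one of them in the first iteration. So an additive term is unavoidable.

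Moreover, the law of all data through iteration $t$ depends only on the first $t$ moments of $G$. These do not determine $\mathbb E\max(p,1/2)$, because $\max(p,1/2)$ is not a polynomial. Thus even the expected regret of an action is not identified in real time.

## 4. Meta-algorithm: Score-based Sampling and Regret Analysis

A *sampler* acts on one class. Its *record* lists its past random choices and trajectories. Before episode $t$ it receives a *score* $g_t:\Pi\to[0,\infty)$, which may be any function of the record, and it draws a policy $\pi_t$. Scores will serve as estimated costs.

**Definition 1.** A sampler is *admissible with constants $(D,\kappa,B)$* if it has the following two properties.

**(P1)** For every choice of scores and every deterministic $T$-episode algorithm $\mathcal B$, there are policies $b_t$ and weights $w_t\in[0,1]$, determined by the record before episode $t$, such that
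$$
\mathbb E[g_t(\pi_t)\mid\text{record}]=D\,w_t\,g_t(b_t)
$$
and, for every $\mathcal M$,
$$
D\ \mathbb E_{\mathcal M}\sum_{t\le T}w_t\,\delta(\mathcal M,b_t)\le\kappa\,\mathrm{Reg}(\mathcal M,\mathcal B,T).
$$

**(P2)** When all scores equal one, for each $n\ge0$ and $\pi\in\Pi$ there is a statistic $Y_n^\pi\in[0,H]$ of the first $n$ episodes such that, for every $\mathcal M$,
$$
0\le V(\mathcal M,\pi)-\mathbb E_{\mathcal M}Y_n^\pi\le\beta_n(\mathcal M),\qquad\sum_{n\ge0}\beta_n(\mathcal M)\le B.
$$

Property (P1) charges the sampler's spending to a slowed-down copy of any competitor. Property (P2) says that one exploratory record evaluates all policies, with a summable bias.

Both of our samplers play a policy of score zero if there is one. Otherwise, the *policy sampler* draws $\pi$ with probability proportional to $1/g_t(\pi)$.

**Proposition 1.** *The policy sampler is admissible with $D=\kappa=|\Pi|$ and $B=H|\Pi|$.*

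To avoid the factor $|\Pi|$, the second sampler spends equally on triples. An *edge* $e=(y,s')$ is a triple $y$ at a stage $h<H$ together with a next state $s'$.

> **Algorithm 1: State-action Sampler**
>
> Set $D=HSA$, $\ell=\lceil\log_2(2SD)\rceil$ and $k=8H^2\ell$. Initially every edge is *unsettled* and has weight $\hat P(e)=0$. In each episode $t$ with positive scores:
>
> 1. Let $\hat d^\pi(y)$ be the sum, over paths from $s_1$ to the triple $y$ that follow $\pi$, of the product of the edge weights.
> 2. For each triple $y$, choose $\pi_y\in\arg\max_\pi\hat d^\pi(y)/g_t(\pi)$. Set $z_t=\big(\sum_y1/g_t(\pi_y)\big)^{-1}$.
> 3. Draw $y$ with probability $z_t/g_t(\pi_y)$ and play $\pi_y$.
> 4. Label the episode *calibration* with an independent fair coin. When an edge $e=(y,s')$ is traversed for the $k$-th time in calibration episodes, declare it *settled* and permanently set $\hat P(e)=k/N_e$. Here $N_e$ is the number of calibration visits to $y$ so far.

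**Proposition 2.** *Algorithm 1 is admissible with $D=HSA$, $\kappa=64\ell H^5S^4A^2$ and $B=264\ell H^7S^4A^3$.*

## 5. Data-pooling Algorithm

**Design Ideas.** The natural score for a policy is its posterior expected regret, but Section 3.3 shows that this is not identified. We therefore replace the optimal value by the best value attainable after a further exploratory record of the same length. This substitute is no larger than the optimal value, so it does not cause excess exploration. By (P1), its total shortfall is at most $\kappa R^*$, up to the bias in (P2). A small fraction of *pilot* classes run the experiment needed to estimate it.

### 5.1 Data-pooling Estimators

Fix an admissible sampler and a finite family $\mathcal G$ of candidate populations. Divide time into $T'=\lceil T/3\rceil$ blocks of three iterations, the last of which may be shorter.

At the start of block $t$, a pilot holds three records of $t-1$ episodes each. The *main record* $\eta$ comes from the sampler with the scores defined below. The *auxiliary records* $\eta'$ and $\zeta$ come from two separate copies of the sampler with all scores equal to one. Given the score rules of earlier blocks, let $P_{t,G'}$ be the law of $(\eta,\eta',\zeta)$ when $\mathcal M\sim G'$.

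For each pair $G',G''\in\mathcal G$, the pilots assigned to block $t$ report the fraction of their records that lie in the set $\{P_{t,G'}>P_{t,G''}\}$. Let $\hat G_t\in\mathcal G$ minimize the largest absolute difference between these fractions and their probabilities under $P_{t,\hat G_t}$.

For any map $f$ from values of $\eta'$ to policies, define
$$
Q_{t,G'}(\eta,f)=\mathbb E_{G'}\big[Y_{t-1}^{f(\eta')}(\zeta)\ \big|\ \eta\big],
$$
with value zero if $\eta$ has probability zero. Identify a policy with a constant map. A class with main record $\eta$ uses the score
$$
g_t(\pi)=\max_fQ_{t,\hat G_t}(\eta,f)-Q_{t,\hat G_t}(\eta,\pi)\ \ge0. \tag{1}
$$
In block 1 all records are empty, and $\hat G_1$ is arbitrary.

### 5.2 Real-time Pooling and Regret Bound

> **Algorithm 2: Real-time Data Pooling**
>
> Set $\iota=(T\log(2|\mathcal G|)/K)^{1/3}$. If $\iota\ge1$, play arbitrarily. Otherwise reserve disjoint pilot groups $2,\dots,T'$, each with $m=\lceil\log(2|\mathcal G|)/\iota^2\rceil$ classes. All other classes are *ordinary*. In block $t$:
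>
> 1. Compute $\hat G_t$ from group $t$, which plays arbitrarily from then on.
> 2. In the first iteration, each ordinary class and each pilot in a later group runs its sampler with score (1) and extends its main record.
> 3. In the other two iterations, an ordinary class repeats the same policy and discards the data. A pilot in a later group adds one episode to each auxiliary record.

**Theorem 1 (Real-time Pooling).** *Run Algorithm 2 with a sampler that is admissible with constants $(D,\kappa,B)$. For every population $G$, with $\gamma=\min_{G'\in\mathcal G}\mathrm{dist}_T(G,G')$,*
$$
\mathrm{Regret}_K(G,T)\le6\kappa\,R^*(G,T)+3(D+1)B+24(D+1)HT\left(\gamma+\Big(\frac{T\log(2|\mathcal G|)}{K}\Big)^{1/3}\right).
$$

With Algorithm 1, all the constants are polynomial in $H,S,A$ and do not depend on $T$, $G$ or $\mathcal R$. For one-stage problems, the policy sampler gives $6A\,R^*+O(A^2)$ when $\gamma\le1/T$ and $K\ge T^4\log(2|\mathcal G|)$.

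**Remark 2 (Choice of the Family).** Changing each outcome distribution by $\gamma/(2HT)$ in total variation moves a population by at most $\gamma/2$ in $\mathrm{dist}_T$. Rounding first the MDP parameters and then the mixture weights therefore gives a finite family that covers *all* populations. For fixed $H,S,A,\mathcal R$, its log-size is polynomial in $T/\gamma$. For mixtures of $J$ unknown MDPs, with no separation condition, the same rounding gives log-size $\tilde O(JHS^2A|\mathcal R|)$.

**Remark 3 (Aggregate Statistics).** Classes share information only through the reported fractions. We do not claim a formal privacy guarantee.

## 6. Limits of Real-time Pooling

### 6.1 Polynomially Many Classes

**Theorem 2.** *Let $k=\lceil\log_2(4K)\rceil\le A-2$ and $T\ge A$. There is a family $\mathcal G$ of at most $2^A$ populations of one-stage problems such that*
$$
R^*(G,T)\le1+\frac{k\sqrt T}{5(A-2)}\qquad\text{for all }G\in\mathcal G,
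$$
*while every pooling algorithm has $\mathrm{Regret}_K(G,T)\ge\sqrt T/400-1$ for some $G\in\mathcal G$.*

Consider any guarantee, for $G\in\mathcal G$, of the form
$$
C(A)\,R^*+A^c+\big(AT\log(2|\mathcal G|)\big)^cK^{-1/c}
$$
with a constant $c\ge1$. Theorem 1 provides one with $C(A)=6A$. Now take $T=\lceil A^{2c+2}\rceil$, and let $K$ be a fixed power of $A$ large enough to make the last term at most one. Then $k=O(\log A)$, and Theorem 2 forces $C(A)=\Omega(A/\log A)$.

### 6.2 Unlimited Classes

**Theorem 3 (Price of Real Time).**

*(a) Fix $H,S,A,\mathcal R,T$ and an integer $\lambda\ge2$. There are real-time pooling algorithms such that, as $K\to\infty$ and uniformly in $G$,*
$$
\mathrm{Regret}_K(G,T)\le\big(\lceil\log_\lambda T\rceil+\lambda\big)R^*(G,T)+H+o(1).
$$

*(b) For each $\varepsilon\in(0,1/10)$ there are constants $c_\varepsilon,T_\varepsilon$ with the following property. Let $T\ge T_\varepsilon$, let $J$ be an integer with $2\le J\le(1-3\varepsilon)\log T/\log\log T$, and let $A\ge c_\varepsilon J^2\log J$. Then there are a number $R\ge T^\varepsilon$ and a finite family $\mathcal G$ of populations of one-stage problems such that, for every $K$ and every real-time pooling algorithm,*
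$$
\max_{G\in\mathcal G}R^*(G,T)\le(1+2\varepsilon)R+2,\qquad\max_{G\in\mathcal G}\mathrm{Regret}_K(G,T)\ge(1-6\varepsilon)JR-1.
$$

Take $\lambda=\lceil\log T/(\log\log T)^2\rceil$ in (a), and take $J$ as large as allowed in (b). This shows that the best factor valid for all problem sizes is
$$
(1+o(1))\,\frac{\log T}{\log\log T}.
$$
Since $R\ge T^\varepsilon$, allowing an additive term of size $T^{o(1)}$ does not change this conclusion. Holding $A$ fixed and letting $T$ grow in (b) gives a factor $\Omega(\sqrt{A/\log A})$ for any number of classes.

In contrast, suppose the classes are served one after another. Pilots can then finish before the other classes start, and the estimation step in the proof of (a), with $n=T$, gives regret $R^*+o(1)$.

## 7. Conclusion and Future Work

Real-time pooling matches the best algorithm for an unknown population up to terms that do not grow with time, and it cannot match that algorithm exactly. Our results are statistical. We do not give an efficient implementation, and the constants for MDPs and the required number of classes are far beyond the scale of a single hospital.

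Two gaps remain. With unlimited classes and $T\to\infty$, the best factor for one-stage problems lies between order $\sqrt{A/\log A}$ and order $A$. Also, Theorem 3(b) uses a reward set that grows with $T$, and the price may be smaller for binary outcomes.

# Appendix

## A. Proofs for the Samplers

In both proofs we feed some of the sampler's observations to a *shadow* copy of $\mathcal B$. The policy $b_t$ is the one the shadow is currently trying to execute. If some score is zero in episode $t$, the shadow ignores that episode and we set $w_t=0$. The identity in (P1) then holds trivially, so we consider only episodes with positive scores below.

### A.1 Proof of Proposition 1

Let $z_t=(\sum_\pi1/g_t(\pi))^{-1}$. Let $w_t=z_t/g_t(b_t)$, which is the conditional probability that $\pi_t=b_t$. The expected score is $|\Pi|z_t=|\Pi|w_tg_t(b_t)$.

When $\pi_t=b_t$, give the trajectory to the shadow, which then requests its next policy. This decision does not depend on the trajectory, so the shadow performs an initial segment of a genuine run of $\mathcal B$. The expected regret of that segment is $\mathbb E\sum_tw_t\delta(\mathcal M,b_t)$, and it is at most $\mathrm{Reg}(\mathcal M,\mathcal B,T)$. This proves (P1).

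For (P2), let $Y_n^\pi$ be the total reward of the first of the $n$ episodes that uses $\pi$, or zero if there is none. Its bias is at most $H(1-1/|\Pi|)^n$, which sums to $H|\Pi|$. ∎

### A.2 Proof of Proposition 2

Fix $\mathcal M$. Write $P(e)$ for the transition probability of edge $e$, $d^\pi(x)$ for the probability that $\pi$ visits $x$, and $\mathbb E_t$ for expectation given the record before episode $t$.

**Step 1: the shadow.** The shadow waits at the next triple in its own run. When a non-calibration episode visits that triple, the shadow takes the outcome and advances one step. It advances at most once per episode. Set $w_t=z_t/g_t(b_t)$. The expected score is $Dz_t=Dw_tg_t(b_t)$.

If $y$ is the first triple of $b_t$, then $\hat d^{b_t}(y)=1$ and $\hat d^\pi(y)\le1$ for all $\pi$. Hence $z_t\le g_t(\pi_y)\le g_t(b_t)$, and $w_t\le1$.

We realize the process as follows. Draw in advance an infinite i.i.d. list of outcomes for each triple. Independently, draw a complete run of $\mathcal B$, whose $i$-th step has triple $x^i$, policy $b^i$ and outcome $o^i$.

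- Calibration episodes read the lists in order.
- A non-calibration episode that visits the awaited triple $x^i$ receives the outcome $o^i$ there.
- All other outcomes are fresh.

Given the past, each outcome has the correct law when it is first used. So the record has the correct law.

**Step 2: accuracy of the settled weights.** For $P(e)>0$, the lists determine $N_e$, the number of trials until the $k$-th success. Put
$$
Z_e=P(e)N_e/k,\qquad\rho=\max_e\max(Z_e,1/Z_e),\qquad\Gamma=\rho^{2H}.
$$
Define $\rho_t$ and $\Gamma_t\le\Gamma$ in the same way using only edges settled before episode $t$. Empty maxima equal one. Note that $\Gamma$ is independent of the run of $\mathcal B$.

For an integer $q<k$ and $p=P(e)$, the negative binomial law satisfies
$$
\mathbb E\prod_{j=0}^{q-1}(N_e+j)=p^{-q}\prod_{j=0}^{q-1}(k+j),\qquad\mathbb E\prod_{j=1}^{q}\frac1{N_e-j}=p^{q}\prod_{j=1}^{q}\frac1{k-j}.
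$$
Thus both $\mathbb EZ_e^q$ and $\mathbb EZ_e^{-q}$ are at most $(1-q/k)^{-q}$. Take $q=2H\ell\ge4H$, so that $q/k=1/(4H)$. There are at most $SD$ edges, and therefore
$$
\|\Gamma\|_2\le(\mathbb E\rho^q)^{2H/q}\le(2SD)^{1/\ell}\Big(1-\frac1{4H}\Big)^{-2H}\le4. \tag{2}
$$

**Step 3: a progress inequality.** Let $I_t(x)$ indicate that episode $t$ is a non-calibration episode that visits $x$. If episode $t$ is a calibration episode, let $U_t$ count the unsettled edges it traverses, and otherwise let $U_t=0$. Each edge is counted at most $k$ times, so
$$
1+\sum_tU_t\le1+k(H-1)S^2A\le kSD. \tag{3}
$$
We claim that for every policy $b$ and triple $x$,
$$
\frac{z_t}{g_t(b)}\,d^b(x)\le2\,\Gamma_t\,\mathbb E_t[I_t(x)+U_t]. \tag{4}
$$

Let $d_\circ^\pi(y)$ be the probability that $\pi$ reaches $y$ using only settled edges. Then $\rho_t^{-H}d_\circ^\pi\le\hat d^\pi\le\rho_t^Hd_\circ^\pi$. By the choice of $\pi_y$, the conditional probability $q_t(y)$ that episode $t$ visits $y$ satisfies
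$$
q_t(y)\ge\frac{z_t\,d^{\pi_y}(y)}{g_t(\pi_y)}\ge\rho_t^{-H}\frac{z_t\,\hat d^{\pi_y}(y)}{g_t(\pi_y)}\ge\rho_t^{-H}\frac{z_t\,\hat d^{\,b}(y)}{g_t(b)}\ge\frac{z_t\,d_\circ^b(y)}{\Gamma_t\,g_t(b)}.
$$
Splitting paths at their first unsettled edge gives
$$
d^b(x)\le d_\circ^b(x)+\sum_{e=(y,s')\text{ unsettled}}d_\circ^b(y)P(e).
$$
Since $q_t(x)+\sum_{e\text{ unsettled}}q_t(y)P(e)=2\,\mathbb E_t[I_t(x)+U_t]$, these two displays prove (4).

**Step 4: property (P1).** Let $u^i=\delta(\mathcal M,b^i)/d^{b^i}(x^i)$. A deterministic policy can visit at most $SH$ different triples. Conditioning on the start of each episode of $\mathcal B$ therefore gives
$$
\mathbb E\sum_iu^i\le SH\,\mathrm{Reg}(\mathcal M,\mathcal B,T).
$$
Let $i(t)$ be the step awaited in episode $t$. The quantity $u^{i(t)}$ is determined by the past. Apply (4) with $b=b_t$ and $x=x^{i(t)}$:
$$
\mathbb E\sum_tw_t\,\delta(\mathcal M,b_t)\le2\,\mathbb E\sum_tu^{i(t)}\,\Gamma_t\big(I_t(x^{i(t)})+U_t\big)\le2kSD\ \mathbb E\Big[\Gamma\sum_iu^i\Big].
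$$
The last step uses (3) and the fact that each step of the shadow is completed at most once. By independence and (2), the right side is at most $8kS^2HD\,\mathrm{Reg}(\mathcal M,\mathcal B,T)$. Multiplying by $D$ gives the stated $\kappa$.

**Step 5: property (P2).** Now $g_t\equiv1$ and $z_t=1/D$. Let the shadow execute a single episode of $\pi$. Let $Y_n^\pi$ be its total reward if it finishes within $n$ episodes of the sampler, and zero otherwise. The bias is nonnegative and at most $H$ times the probability of not finishing.

Let $\bar d(x)=\max_bd^b(x)$, and ignore triples with $\bar d(x)=0$. Let $W_x$ be the number of episodes spent waiting at $x$, and put
$$
a_t=\mathbf 1\{\text{waiting at }x\text{ in episode }t\}\,\Gamma_t\,(I_t(x)+U_t).
$$
Applying (4) to a policy that attains $\bar d(x)$ gives $W_x\bar d(x)/D\le2\sum_t\mathbb E_ta_t$. By (2), (3) and independence, $\|\sum_ta_t\|_2\le4kSD\sqrt{\bar d(x)}$.

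The dual Doob inequality (Garsia 1973) states that $\|\sum_t\mathbb E_ta_t\|_2\le2\|\sum_ta_t\|_2$ for nonnegative $a_t$. Hence $\mathbb EW_x^2\le\Lambda^2/\bar d(x)$, where $\Lambda=16kSD^2$. Also, $\mathbb P(W_x>0)\le\bar d(x)$.

If the shadow has not finished after $n\ge1$ episodes, then $W_x\ge n/H$ for some $x$. We may therefore take $\beta_0=H$ and
$$
\beta_n=H\sum_x\min\Big\{\bar d(x),\ \frac{\Lambda^2H^2}{\bar d(x)\,n^2}\Big\}.
$$
Each minimum is nonincreasing in $n$ and has integral $2\Lambda H$ over $(0,\infty)$. So $\sum_n\beta_n\le H+2\Lambda H^2D\le264\ell H^7S^4A^3$. ∎

## B. Proof of Theorem 1

The bound is trivial if $\iota\ge1$, so assume $\iota<1$. There are at most $T/3$ pilot groups, and $m\le3\log(2|\mathcal G|)/\iota^2$. The pilots thus form a fraction at most $\iota$ of the classes, and they contribute at most $\iota HT$ to the regret.

**Step 1: estimation.** Let $\varepsilon_t$ be the total variation distance between $P_{t,\hat G_t}$ and $P_{t,G}$. Then $\varepsilon_1=0$.

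For $t\ge2$, the earlier estimates use only earlier groups. Given those estimates, the records of group $t$ are i.i.d. with law $P_{t,G}$. Let $\xi$ be the largest sampling error among the reported fractions. There are at most $|\mathcal G|^2$ of them, so Hoeffding's maximal inequality gives $\mathbb E\xi\le\sqrt{\log(2|\mathcal G|)/m}\le\iota$.

Let $G^\circ\in\mathcal G$ attain $\gamma$. It fits every reported fraction within $\gamma+\xi$, and hence so does $\hat G_t$. The total variation distance between $P_{t,\hat G_t}$ and $P_{t,G^\circ}$ is attained on a reported set, so it is at most $2(\gamma+\xi)$. Thus
$$
\mathbb E\varepsilon_t\le3\gamma+2\iota. \tag{5}
$$

**Step 2: error in the scores.** Condition on all pilot data and consider an ordinary class. Its MDP still has law $G$, and its main record before block $t$ has the $\eta$-marginal of $P_{t,G}$. Define
$$
e_t(\eta)=\max_f\big|Q_{t,\hat G_t}(\eta,f)-Q_{t,G}(\eta,f)\big|.
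$$
Write $\hat P,P$ for the two laws, and $\hat Q,Q$ for the two values at the maximizing $f$. Then
$$
P(\eta)e_t(\eta)\le\big|\hat P(\eta)\hat Q-P(\eta)Q\big|+H\big|\hat P(\eta)-P(\eta)\big|\le2H\sum_{\eta',\zeta}\big|\hat P-P\big|(\eta,\eta',\zeta).
$$
Summing over $\eta$ gives $\mathbb Ee_t\le4H\varepsilon_t$. Put $r_t=\mathbb E[\beta_{t-1}(\mathcal M)\mid\eta]+2e_t$. By (P2),
$$
\mathcal E:=\sum_{t\le T'}\mathbb Er_t\le B+8H\sum_{t\le T'}\varepsilon_t. \tag{6}
$$

**Step 3: scores and true regrets.** Let $\mathcal B$ attain $R^*=R^*(G,T)$, and put $\bar\delta_t(\pi)=\mathbb E[\delta(\mathcal M,\pi)\mid\eta]$.

Apply (P1) to the auxiliary record $\eta'$. Its scores equal one, so its weights equal $1/D$. We obtain policies $b'_t=b'_t(\eta')$ with
$$
\sum_{t\le T'}\mathbb E\,\delta(\mathcal M,b'_t)\le\kappa R^*. \tag{7}
$$
Given $\mathcal M$, the three records are independent. So (P2) gives, for every $f$,
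$$
0\le\mathbb E[V(\mathcal M,f(\eta'))\mid\eta]-Q_{t,G}(\eta,f)\le\mathbb E[\beta_{t-1}(\mathcal M)\mid\eta].
$$
Bound the maximum in (1) from above using $V\le V^*$, and from below by choosing $f=b'_t$. This yields, for every $\pi$,
$$
\bar\delta_t(\pi)-\mathbb E[\delta(\mathcal M,b'_t)\mid\eta]-r_t\ \le\ g_t(\pi)\ \le\ \bar\delta_t(\pi)+r_t. \tag{8}
$$

**Step 4: summation.** Now apply (P1) to the main record. Both $w_t$ and $b_t$ are functions of $\eta$, and $w_t\le1$. The upper bound in (8) gives
$$
\sum_t\mathbb Eg_t(\pi_t)=D\sum_t\mathbb E[w_tg_t(b_t)]\le D\sum_t\mathbb E[w_t\,\delta(\mathcal M,b_t)]+D\mathcal E\le\kappa R^*+D\mathcal E.
$$
Given $\eta$, the policy $\pi_t$ is independent of $\mathcal M$. The lower bound in (8), together with (7), then gives
$$
\sum_t\mathbb E\,\delta(\mathcal M,\pi_t)=\sum_t\mathbb E\,\bar\delta_t(\pi_t)\le2\kappa R^*+(D+1)\mathcal E.
$$
Each policy is played at most three times. Averaging over the pilot data and using (5) and (6), we obtain
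$$
\mathrm{Regret}_K(G,T)\le6\kappa R^*+3(D+1)B+8(D+1)HT(3\gamma+2\iota)+\iota HT.
$$
This implies the theorem. ∎

## C. Proofs for Section 6

### C.1 Conventions

Notation in each subsection is local. In both lower bounds, each play produces a *base reward* $r\in\{0,1\}$ and a *signal* from a finite set. Encode the signal injectively as $c\in[0,1)$, and pay the reward
$$
\Big(1-\frac1{3T}\Big)r+\frac c{3T}.
$$
This reward reveals both $r$ and $c$. It changes any algorithm's regret by less than one, so we compute with base rewards.

The actions are two *treatments*, labeled $\pm1$, and a number of *tests*. Each test holds a class-specific message. Each play of the test shows the message with probability $1/L$, independently, and we then call the test *opened*.

We use one standard bound. Suppose one class's treatment rewards are changed from Bernoulli$(1/2\pm\theta)$ to Bernoulli$(1/2)$. Each play contributes at most $4\theta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, the law of all data through iteration $t$ changes in total variation by at most
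$$
\theta\sqrt{2t}. \tag{9}
$$

### C.2 Proof of Theorem 2

Use $m=A-2$ tests, $L=2eT/m$ and $\theta=1/(32\sqrt T)$. Populations are indexed by $k$-element sets $s$ of tests.

A class has a uniform sign $\sigma$, and its treatment $a$ has mean $1/2+a\sigma\theta$. Tests have mean $1/2$. Their messages are uniform signs, conditioned on their product over $s$ being $\sigma$. An algorithm that knows $s$ opens those tests and then plays treatment $\sigma$. Its regret is at most $kL\theta\le k\sqrt T/(5m)$.

Now draw $s$ uniformly. Let $\mathbb P^\circ$ be the modified model in which all messages are independent uniform signs. Let $F$ be the event that no class opens every test in $s$. On $F$, the joint law of $s$, the signs $\sigma$ and the data is the same in both models.

Under $\mathbb P^\circ$, the set $s$ is independent of the data. The number of tests a class opens is stochastically at most Binomial$(T,1/L)$. Hence
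$$
\mathbb P^\circ(F^c)\le K\,\frac{\binom TkL^{-k}}{\binom mk}\le K\Big(\frac{eT}{Lm}\Big)^k=K2^{-k}\le\frac14.
$$

Fix a class, and let $W$ be the event that at least half of its plays are not treatment $\sigma$. If its treatments also had mean $1/2$, the data would be independent of $\sigma$, and $W$ would have probability at least $1/2$. By (9), $\mathbb P^\circ(W)\ge1/2-1/16$.

Thus $\mathbb P(W)\ge\mathbb P^\circ(W\cap F)\ge3/16$. The regret, averaged over $s$, is at least $(3/16)(T/2)\theta\ge\sqrt T/400$. ∎

### C.3 Proof of Theorem 3(a)

Let $\lfloor\sqrt K\rfloor$ pilots play uniformly random policies. For each $n\le T$ there are finitely many deterministic $n$-episode algorithms. Importance weighting of the pilots' first $n$ episodes gives a bounded, unbiased estimate of each one's expected total reward. After iteration $n$ we can therefore select an algorithm $\mathcal B_n$ with regret $R^*(G,n)+e_n$, where $\mathbb Ee_n\to0$ uniformly in $G$.

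The other classes play arbitrarily in iteration 1. Phase $j\ge0$ consists of iterations $\lambda^j+1,\dots,\lambda^{j+1}$, truncated at $T$. Put $n=\lambda^j$ and $n'=\lfloor n/\lambda\rfloor$. In this phase a class runs $\mathcal B_n$ afresh. It then picks one of the policies from episodes $n'+1,\dots,n$ of that run uniformly at random, and repeats it for the remaining $(\lambda-2)n$ iterations.

The first $n'$ episodes of $\mathcal B_n$ have regret at least $R^*(G,n')$. Since $(\lambda-2)n/(n-n')\le\lambda$, the phase has regret at most
$$
R^*(G,n)+e_n+\lambda\big(R^*(G,n)+e_n-R^*(G,n')\big).
$$
There are $\lceil\log_\lambda T\rceil$ phases, each with $n<T$, and the differences telescope. ∎

### C.4 Proof of Theorem 3(b)

The construction has $J$ deadlines. At each one, the learner needs a set of tests from a list that is revealed only then. One set appears on all the lists, so an informed algorithm pays once. A real-time algorithm pays almost $J$ times.

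**Step 1: a family of test sets.** Set
$$
\alpha=8^{-1/\varepsilon},\quad n=\lceil J/(\alpha\varepsilon)\rceil,\quad b=\lceil n/\varepsilon\rceil,\quad k=J\lceil\log_2b\rceil.
$$
Use $kn=O_\varepsilon(J^2\log J)$ tests, in $k$ groups of size $n$. Any surplus actions have base reward zero and no signal.

We assign to each $u\in[b]^J$ a set $C_u$ containing one test from each group, with the following property.

> (∗) For every set $X$ of at most $\alpha kn$ tests, at most $n$ indices $u$ satisfy $|C_u\cap X|\ge\varepsilon k$.

To see that this is possible, choose the sets independently and uniformly. For fixed $X$, the AM–GM inequality gives $\mathbb E\,\alpha^{-|C_u\cap X|}\le2^k$. So $\mathbb P(|C_u\cap X|\ge\varepsilon k)\le2^k\alpha^{\varepsilon k}=4^{-k}$. Since $b^J\le2^k$, property (∗) fails with probability at most $2^{kn}(2^k4^{-k})^{n+1}<1$.

**Step 2: the populations.** Set $L=\lceil T^\varepsilon\rceil$, $R=kL/2$ and $\lambda=\lceil4J/\varepsilon\rceil$. Define
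$$
t_j=\lceil R^2/\varepsilon^4\rceil\,\lambda^{j-1},\qquad\theta_j=\frac{\varepsilon}{\sqrt{2t_{j+1}}},\qquad p_j=\frac R{\theta_jt_{j+1}}.
$$
For large $T$ we have $t_1\le T^{3\varepsilon}$ and $\lambda^J\le T^{1-3\varepsilon}$, so $t_{J+1}\le T$. The $p_j$ decrease geometrically, and $\sum_jp_j\le2p_1\le\varepsilon$.

Populations are indexed by $s\in[b]^J$. Let $V_j$ be the set of $u$ that agree with $s$ in their first $j$ coordinates. Fix a prime $q>T^3+1$. A class is drawn as follows.

- It has type $\tau=j$ with probability $p_j$ for $1\le j\le J$, and type $0$ otherwise. It also has an independent uniform sign $\sigma$.
- Tests have base reward zero. Treatment $a$ has mean $1/2$ for type $0$, and mean $1/2+a\sigma\theta_j$ for type $j$.
- For all $j\le J$, $u\in[b]^J$ and $a\in C_u$, draw independent uniform shares $y_{j,u,a}\in\mathbb F_q$. The message of test $a$ lists all shares with last index $a$.
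- For each $(j,u)$, independently draw a uniform polynomial $f_{j,u}$ over $\mathbb F_q$ of degree at most $t_j$. If $u\in V_j$, condition it on
$$
f_{j,u}(0)=\sigma\mathbf 1\{\tau=j\}+\sum_{a\in C_u}y_{j,u,a}. \tag{10}
$$

Each play of a treatment shows a fresh uniform point of $\mathbb F_q\setminus\{0\}$ and the values of all the polynomials at that point.

**Step 3: the benchmark.** An algorithm that knows $s$ first opens the tests in $C_s$. This has expected cost at most $kL(1/2+\theta_1)\le(1+\varepsilon)R$. It then plays treatments.

The evaluation points are all distinct except with probability at most $1/T$, and the exceptional event costs at most one. Since $s\in V_j$ for every $j$, a class of type $j$ recovers $\sigma$ from (10) after $t_j+1$ treatment plays. The expected cost of this wait is at most
$$
\sum_jp_j\,2\theta_j(t_j+1)\le4JR/\lambda\le\varepsilon R.
$$
Including the encoding, $R^*\le(1+2\varepsilon)R+2$.

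**Step 4: the cost of missing a deadline.** Draw $s$ uniformly and fix a class. Let $X_j$ be the set of tests it has opened by iteration $t_j$. Let $E_j$ be the event that $X_{j+1}$ contains no $C_u$ with $u\in V_j$. Write $\mathbb P_0$ for the law conditional on this class having type $0$, and put $x_j=\mathbb P_0(E_j)$.

Suppose instead that the class has type $j$ and sign $\sigma$. Resetting its treatment means to $1/2$ changes the law through iteration $t_{j+1}$ by at most $\varepsilon$, by (9). After this change, the joint law of $s$ and these data agrees with $\mathbb P_0$ on $E_j$. Indeed, on $E_j$ each constraint (10) at level $j$ contains an unobserved uniform share that appears in no other constraint.

For any sequence of $t_{j+1}$ plays, the number that are not treatment $\sigma$ averages at least $t_{j+1}/2$ over the two signs. Each such play costs at least $2\theta_j$. So type $j$ contributes at least
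$$
p_j\,2\theta_j\,t_{j+1}\,(x_j/2-\varepsilon)=R\,(x_j-2\varepsilon) \tag{11}
$$
to the regret.

**Step 5: the cost of meeting the deadlines.** By iteration $t_j$, every class has seen at most $t_j$ values of each of its polynomials. For $i\ge j$, the values of $f_{i,u}$ at that many distinct nonzero points are independent and uniform, whatever its constant term. Hence the law of the data of *all* classes through iteration $t_j$ does not depend on $s_j,\dots,s_J$. In particular, under $\mathbb P_0$ the coordinate $s_j$ is uniform and independent of $X_j$.

Suppose first that $\mathbb P_0(|X_{J+1}|>\alpha kn)<\varepsilon$. If $|X_j|\le\alpha kn$, then by (∗) the conditional probability that some $u\in V_j$ has $|C_u\cap X_j|\ge\varepsilon k$ is at most $n/b\le\varepsilon$. If there is no such $u$ and $E_j$ fails, the class opens at least $(1-\varepsilon)k$ new tests between $t_j$ and $t_{j+1}$. Therefore
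$$
\mathbb E_0|X_{J+1}|\ge(1-\varepsilon)\,k\sum_{j=1}^J(1-x_j-2\varepsilon).
$$
In the opposite case $\mathbb E_0|X_{J+1}|\ge\varepsilon\alpha kn\ge kJ$, so the same bound holds.

The expected number of test plays is at least $L\,\mathbb E_0|X_{J+1}|$. Each costs $1/2$ for type $0$, which has probability at least $1-\varepsilon$. So type $0$ contributes at least
$$
(1-\varepsilon)^2R\sum_j(1-x_j-2\varepsilon)\ge R\sum_j(1-x_j-4\varepsilon).
$$
Adding (11) over $j$ gives $(1-6\varepsilon)JR$. This bound holds for every class, on average over $s$. Subtracting one for the encoding, some population in the family has the claimed regret. ∎
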